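\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\e}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\sect}[1]{\par\vskip 5mm\noindent{\bf #1}\par\nobreak\vskip 1mm}
\newcommand{\subsect}[2]{\par\vskip 3mm\noindent{\bf #1} {\it #2}\par\nobreak\vskip 1mm}
\newcommand{\proofof}[1]{\par\vskip 3mm\noindent{\bf Proof of #1.} }
\newcommand{\step}[1]{\par\vskip 1mm\noindent{\it #1} }
\newcommand{\fin}{\hfill$\Box$\par}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}

\begin{document}
\begin{center}
{\bf\Large PROJECTION PURSUIT OF INDEPENDENT\\[1mm]
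COMPONENTS THROUGH $\Phi$-DIVERGENCES:\\[2mm]
THE $x\ln x\ln\ln x$ BARRIER}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 4mm

{\it Huber's projection pursuit finds an independent component of a density because the relative entropy from the Gaussian law of a standardised sum of independent variables never exceeds that of its least Gaussian term. We ask which other $\Phi$-divergences have this property. Unless the divergence is a multiple of the relative entropy, we show that its generator must grow at least like $x\ln x\ln\ln x$ and at most like $x\exp(C(\ln\ln x)^2)$. This excludes the reverse relative entropy and the Hellinger, $\chi^2$ and total variation divergences. The lower bound is attained: we construct a divergence of this growth which satisfies the Shannon--Stam inequality for all independent standardised variables. We also show that, on product densities, two reversed criteria used by Touboul can select a direction arbitrarily close to a diagonal. The results concern the first step of the pursuit, with a known density and a Gaussian instrumental density.}

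\sect{1. Outline of the article}

Projection pursuit compares a density $f$ on $\R^d$ with an instrumental density $g$ having the same mean and covariance, one projection at a time. A basic test of a criterion is the case where $f$ has independent components: the criterion should then pick one of them. We study how much freedom this test leaves in the choice of the divergence.

Throughout, $f$ is centred with identity covariance and $g$ is the standard Gaussian density. For a unit vector $a$, we write $f_a$ and $g_a$ for the densities of the projections on $a$. Thus $g_a$ is the standard Gaussian density $\gamma$ on $\R$. The relative entropy is $K(p,q)=\int p\ln(p/q)$.

\subsect{1.1.}{Huber's approach}

The first step of Huber's synthetic method \cite{Huber} maximises $K(f_a,g_a)$ or, equivalently, minimises $K(f,g\frac{f_a}{g_a})$. Call a real random variable \emph{standardised} if it has mean $0$ and variance $1$, and put $D(X)=K(p,\gamma)$ when $X$ has density $p$. For independent standardised $X_1,\dots,X_d$, the Shannon--Stam inequality \cite{Stam} reads
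\begin{equation}\label{SS}
D\Big(\sum_i a_iX_i\Big)\le\sum_i a_i^2D(X_i).
\end{equation}
Hence no combination of the components scores more than the best component. Huber singles out this last property as desirable for a projection index. It also underlies minimum entropy deconvolution \cite{Donoho} and independent component analysis \cite{Comon}.

\subsect{1.2.}{Touboul's approach and other earlier work}

Touboul \cite{T1} minimises $K(g\frac{f_a}{g_a},f)$ instead, and uses the maximisation of $K(g_a,f_a)$ as his version of Huber's method. Section 4.2 of \cite{T1} asserts that these problems have the same solution as Huber's. The companion article \cite{T2} extends the proposal to general $\Phi$-divergences. This raises the question of which divergences can take the place of $K(f_a,g_a)$.

The closest results known to us concern functionals $\int h(p(x))\,dx$, in which no Gaussian density appears. McKean \cite{McKean} showed that entropy is essentially the only such functional which is monotone for Kac's model of a gas. Pham, Vrins and Verleysen \cite{PVV} showed that R\'enyi entropies can fail to separate independent sources. For the behaviour of R\'enyi divergences from the Gaussian law in the central limit theorem, see the survey \cite{BCG}. Indices of other kinds, such as Fisher information and absolute cumulants, are known to have Huber's property \cite{Huber}. We know of no earlier $\Phi$-divergence with this property other than the relative entropy.

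\subsect{1.3.}{Proposal}

McKean's theorem suggests that there is no such divergence. We show that this is true for the usual families of divergences, but false in general, and we find the exact order of growth at which the first exceptions appear.

Section 2 gives the definitions. Section 3 contains the necessary growth condition, a divergence attaining its lower bound, and the entropy estimate on which this construction rests. Section 4 returns to the criteria of \cite{T1}. The proofs are in the appendices.

\sect{2. The model}

All random variables below have densities, and $Z$ denotes a standard Gaussian variable. A \emph{generator} is a convex function $\varphi:(0,\infty)\to\R$ with $\varphi(1)=0$, extended to $0$ by its limit. No differentiability is assumed. If $X$ has density $p$, we put
$$Q_\varphi(X)=Q_\varphi(p)=\int\varphi(p/\gamma)\,\gamma\ \in[0,\infty].$$
Adding a multiple of $x-1$ to $\varphi$ does not change $Q_\varphi$. The generators $x\ln x$ and $-\ln x$ give $K(p,\gamma)$ and $K(\gamma,p)$ respectively.

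\begin{definition}
A generator is \emph{entropic} if $\varphi(x)=c\,x\ln x+c'(x-1)$ for some $c\ge0$ and $c'\in\R$.
\end{definition}

\begin{definition}
A generator satisfies \emph{Huber's condition} if
$$Q_\varphi\Big(\sum_{i=1}^d a_iX_i\Big)\le\max_iQ_\varphi(X_i)$$
for all $d$, all unit vectors $a\in\R^d$ and all independent standardised $X_1,\dots,X_d$.
\end{definition}

Equivalently, for every product density $f$, some coordinate axis maximises $a\mapsto Q_\varphi(f_a)$.

\sect{3. Results}
\subsect{3.1.}{A necessary growth condition}

The first theorem uses Huber's condition only for two components with the same law and equal weights.

\begin{theorem}\label{nec}
Let $\varphi$ be a non-entropic generator. Assume that
\begin{equation}\label{mono}
Q_\varphi\Big(\frac{X+X'}{\sqrt2}\Big)\le Q_\varphi(X)
\end{equation}
whenever $X,X'$ are i.i.d.\ and standardised, with a smooth, positive and bounded density. Then there are $c,C>0$ such that, for all large $x$,
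\begin{equation}\label{window}
c\,x\ln x\,\ln\ln x\ \le\ \varphi(x)\ \le\ x\exp\big(C(\ln\ln x)^2\big).
\end{equation}
\end{theorem}

Each generator in the next statement is either $O(x\ln x)$ or of order $x^\alpha$ with $\alpha>1$.

\begin{corollary}
Huber's condition fails in dimension $2$ for the reverse relative entropy, for the total variation, Jensen--Shannon and Jeffreys divergences, and for every power divergence of order $\alpha\ne1$, including the Hellinger and $\chi^2$ divergences.
\end{corollary}

\subsect{3.2.}{A divergence attaining the lower bound}

Given $H\ge1$ and $\delta>0$, define
\begin{equation}\label{phidelta}
\Psi(y)=\begin{cases}y\ln(y/H)-y+H,&y\ge H,\\ 0,&y<H,\end{cases}
\qquad \varphi_\delta(x)=x\ln x+\delta\,x\,\Psi(H+\ln x).
\end{equation}
The function $\Psi$ is convex and nondecreasing, so $\varphi_\delta'$ is nondecreasing. Thus $\varphi_\delta$ is a non-entropic generator, and $\varphi_\delta(x)\sim\delta\,x\ln x\ln\ln x$ at infinity.

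\begin{theorem}\label{suff}
There are absolute constants $H\geq 1$ and $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$. For all $d$, all unit vectors $a\in\R^d$ and all independent standardised $X_1,\dots,X_d$,
\begin{equation}\label{newSS}
Q_{\varphi_\delta}\Big(\sum_ia_iX_i\Big)\le\sum_ia_i^2\,Q_{\varphi_\delta}(X_i).
\end{equation}
If moreover $0<\max_iQ_{\varphi_\delta}(X_i)<\infty$, then every unit vector maximising the left-hand side lies on a coordinate axis.
\end{theorem}

\begin{corollary}
The least possible order of growth of a non-entropic generator satisfying Huber's condition is $x\ln x\ln\ln x$.
\end{corollary}

\subsect{3.3.}{An entropy jump}

Theorem \ref{suff} requires a lower bound for the deficit in (\ref{SS}). Let $X,Y$ be independent and standardised, with $D(X),D(Y)<\infty$. For $a,b>0$ with $a^2+b^2=1$, put
\begin{equation}\label{eta}
S=aX+bY,\qquad \eta=\frac{a^2D(X)+b^2D(Y)-D(S)}{a^2b^2}.
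\end{equation}
If $X$ has density $p$, we also put, for $r>0$,
$$\ell_X=\ln\frac{p(X)}{\gamma(X)},\qquad U_X=\ell_X^+-\E\ell_X^+,\qquad u_X(r)=\E[U_X;\,U_X>r].$$
Here $y^+=\max(y,0)$, and $\E[\,\cdot\,;E]$ is the expectation restricted to the event $E$.

\begin{theorem}\label{jump}
Let $\kappa=10^{-3}$. For every $r>0$ there is $c(r)>0$ with the following property. Let $X,Y,a,b$ be as above, the densities of $X$ and $Y$ being positive and continuous. If $u_X(r)\le\kappa\min(D(X),1)$, then
$$\eta\ge c(r)\min(D(X),1).$$
\end{theorem}

Earlier bounds for this deficit assume a Poincar\'e inequality \cite{BBN,JB}, log-concavity \cite{CFP,EM}, or control of the Fisher information and of the tails \cite{CS}. The hypothesis of theorem \ref{jump} is of a different kind. For example, it holds whenever $p\le e^r\gamma$, which puts no bound on the Poincar\'e constant or on the Fisher information.

\sect{4. Comparison of the optimisation methods}

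Fix $d\ge2$ and let $f(x)=p(x_1)\cdots p(x_d)$, where $p$ is standardised. If $0<K(p,\gamma)<\infty$, the maximisers of Huber's criterion are exactly the coordinate directions, by (\ref{SS}) and its equality case. The unit vectors farthest from the axes are the \emph{diagonals} $d^{-1/2}(\pm1,\dots,\pm1)$. The next two theorems show that both reversed criteria of \cite{T1} can be led to a diagonal.

\begin{theorem}\label{third}
We always have $K(g_a,f_a)\le d\,K(\gamma,p)$. There is a sequence of smooth, positive, bounded and standardised densities $p$ along which
$$\frac{\max_aK(g_a,f_a)}{K(\gamma,p)}\to d$$
and along which all maximisers of $a\mapsto K(g_a,f_a)$ approach the set of diagonals.
\end{theorem}

\begin{theorem}\label{fourth}
Let $p(x)=c_k\exp(-(x/s_k)^{2k})$, where $c_k,s_k>0$ make $p$ a standardised density, and let $J(a)=K(g\frac{f_a}{g_a},f)$. As the integer $k$ tends to infinity, all minimisers of $J$ approach the set of diagonals, and $\min_aJ(a)/J(1,0,\dots,0)\to0$.
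\end{theorem}

The simultaneous optimisation asserted in section 4.2 of \cite{T1} therefore does not hold in general. For the criterion $J$, it fails even for log-concave $f$. The argument in \cite{T1} uses the identity $K(f_a,g_a)=K(g_a,f_a)$, which is false in general.

\sect{Conclusion}

Among $\Phi$-divergences whose generator is $o(x\ln x\ln\ln x)$, only multiples of the relative entropy satisfy Huber's condition. At the order $x\ln x\ln\ln x$, other divergences satisfy the full Shannon--Stam inequality for standardised variables. We have not classified the generators lying between the two bounds in (\ref{window}), and we do not claim that the upper bound is attained. The constants $H$ and $\delta_0$ have not been optimised.

\sect{A. Reminders}
\subsect{A.1.}{Divergences}

\begin{property}[see \cite{LV}]\label{smooth}
$\Phi$-divergences are convex and weakly lower semi-continuous. They do not increase when the same Markov kernel is applied to both arguments.
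\end{property}

If $X$ is standardised and independent of $Z$, then $X^\e=\sqrt{1-\e}\,X+\sqrt\e\,Z$ is standardised and has a smooth, positive and bounded density. With independent noises for $X$ and $Y$, property \ref{smooth} gives
\begin{equation}\label{approx}
Q_\varphi(X^\e)\le Q_\varphi(X),\qquad Q_\varphi(aX+bY)\le\liminf_{\e\to0}Q_\varphi(aX^\e+bY^\e).
\end{equation}

\begin{property}\label{classic}
1/ If all $D(X_i)$ are finite, at least two $a_i$ are nonzero, and equality holds in (\ref{SS}), then every $X_i$ with $a_i\ne0$ is Gaussian \cite{Stam,CS}.\\
2/ If $X=T(Z)$ with $T$ increasing, then $\E(X-Z)^2\le2D(X)$ \cite{Tal}.\\
3/ If $|F|\le c$, then $(\int Fp-\int Fq)^2\le2c^2K(p,q)$ (Pinsker's inequality).\\
4/ If $q$ has variance $ys$, then $K(q,\cN(m,s))\ge\frac12(y-1-\ln y)$ for every $m$, since Gaussian laws maximise entropy at fixed variance.
\end{property}

We also use $\E\ell_X^+\le D(X)+1/e$, which follows from $x\ln x\ge-1/e$.

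\subsect{A.2.}{The F\"ollmer process}

The facts in this paragraph are taken from \cite{Lehec,EM}. Let $X$ be standardised with density $\rho\gamma$ and $D(X)<\infty$. Let $(\xi_t)_{0\le t\le1}$ be the process whose law has density $\rho(\xi_1)$ with respect to Wiener measure. We identify $X$ with $\xi_1$. The pair $(X,\xi_t)$ has the law of $(X,\,tX+\sqrt{t(1-t)}\,Z)$, with $Z$ independent of $X$.

Let $(\cF_t)$ be the filtration of the process, and let $F_t$ be the density of its law on $\cF_t$ with respect to Wiener measure. Given $\cF_t$, the variable $X$ has density $\rho/F_t$ with respect to $\cN(\xi_t,1-t)$. The same holds at stopping times. For $t<1$ put
$$\Gamma_t=\frac{\Var(X\mid\xi_t)}{1-t},\qquad \beta(t)=1-\E\Gamma_t,\qquad d\tau=\frac{dt}{1-t}.$$

\begin{property}\label{foll}
The process $\Gamma$ is continuous, and there is a Brownian motion $W$ such that, with $v_t=\int_0^t\frac{\Gamma_s-1}{1-s}\,dW_s$,
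$$\ln F_t=\int_0^tv_s\,dW_s+\frac12\int_0^tv_s^2\,ds,\qquad \beta(t)=(1-t)\,\E v_t^2,$$
$$2D(X)=\int_0^1\E v_t^2\,dt=\int_0^1\beta\,d\tau=\int_0^1\E(\Gamma_t-1)^2\,d\tau.$$
\end{property}

In particular $\E v_t^2$ is nondecreasing, with derivative $\E(\Gamma_t-1)^2/(1-t)^2$. Therefore
\begin{equation}\label{ode}
0\le\beta\le\min(1,2D(X)),\qquad (1-t)\beta'=\Var\Gamma_t-\beta(1-\beta)\quad\text{a.e.}
\end{equation}

\begin{property}[Eldan and Mikulincer \cite{EM}]\label{EMprop}
In the setting of (\ref{eta}), let $\Gamma$ and $\tilde\Gamma$ be independent processes associated with $X$ and $Y$. Then
$$\eta\ge\int_0^1\E\,\frac{(\Gamma_t-\tilde\Gamma_t)^2}{\sqrt{a^2\Gamma_t^2+b^2\tilde\Gamma_t^2}+a^2\Gamma_t+b^2\tilde\Gamma_t}\ d\tau.$$
\end{property}

\sect{B. Useful lemmas}

In this appendix we work in the setting of (\ref{eta}), with positive continuous densities. For the first lemma, write $X=T_1(Z_1)$ and $Y=T_2(Z_2)$, where $Z_1,Z_2$ are independent standard Gaussian variables and $T_1,T_2$ are increasing $C^1$ diffeomorphisms of $\R$. Put
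$$N=XY-Z_1Z_2,\qquad V_X=X^2+Z_1^2,\qquad V_Y=Y^2+Z_2^2.$$
This coupling comes from Rioul's proof of the entropy power inequality \cite{Rioul}. Its remainder term, called $\Delta$ below, was used for stability estimates in \cite{CFP}.

\begin{lemma}\label{transport}
1/ If $\Lambda:\R\to[0,\infty)$ is convex and nondecreasing, then
$$\E\Lambda(\ell_S)\le\E\Lambda(a^2\ell_X+b^2\ell_Y+abN).$$
2/ We have $\E[N\mid Z_1]=0$, $N^2\le V_XV_Y$ and $\E N^2\le2\min(1,D(X)+D(Y))$.\\
3/ If $\eta\le1$ and $r\ge6$, then $\E[V_X;V_X>8r]\le8\,(3/r+u_X(r)+\eta)$, and likewise for $Y$.
\end{lemma}

\noindent{\it Proof.}
Write $T_i'$ for $T_i'(Z_i)$. A change of variables gives
\begin{equation}\label{cov}
\ell_X=\tfrac12(X^2-Z_1^2)-\ln T_1',\qquad\text{so that}\qquad\E\ln T_1'=-D(X).
\end{equation}
Let $Z=aZ_1+bZ_2$ and $Z'=-bZ_1+aZ_2$. For fixed $Z'$, the variable $S$ is an increasing function of $Z$ with derivative $a^2T_1'+b^2T_2'$. Divide the conditional density of $S$ given $Z'$ by $\gamma$, evaluate at $S$ and take the logarithm. The result is
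$$\hat\ell=\tfrac12(S^2-Z^2)-\ln(a^2T_1'+b^2T_2')=a^2\ell_X+b^2\ell_Y+abN-\Delta,$$
where $\Delta=\ln(a^2T_1'+b^2T_2')-a^2\ln T_1'-b^2\ln T_2'\ge0$. The function $x\Lambda(\ln x)$ is convex, and the density of $S$ is the average of its conditional densities. Hence $\E\Lambda(\ell_S)\le\E\Lambda(\hat\ell)$, which proves 1/. The same argument with $x\ln x$ gives $\E\Delta\le a^2b^2\eta$.

The first two statements of 2/ follow from centring and from the Cauchy--Schwarz inequality. The correlations $c_1=\E XZ_1$ and $c_2=\E YZ_2$ lie in $[0,1]$, and
$$\E N^2=2(1-c_1c_2)\le2(1-c_1)+2(1-c_2).$$
Property \ref{classic}.2 completes the proof of 2/.

As a function of $a^2\in[0,1]$, $\Delta$ is concave and vanishes at both ends. Comparison with its value at $1/2$ gives $\Delta\ge2a^2b^2\ln\cosh\big(\frac12\ln(T_1'/T_2')\big)$. We have $2\ln\cosh(y/2)\ge(|y|-2)^+$. Put $h=\ln T_1'-\E\ln T_2'$ and $\zeta=(|h|-2)^+$. Jensen's inequality in $Z_2$ yields $\E\zeta\le\eta$, and hence $|\E h|\le3$. It follows that
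$$\ln T_1'=-D(X)+h-\E h\le-D(X)+5+\zeta.$$
Also $\ell_X\le U_X+D(X)+1$. By (\ref{cov}), $V_X\le2(Z_1^2+6+U_X+\zeta)$. When $V_X>8r\ge48$, one of $Z_1^2$, $U_X$, $\zeta$ is therefore at least $V_X/8>r$. Since $\E[Z_1^2;Z_1^2>r]\le3/r$, this proves 3/.\fin

\begin{lemma}\label{gamma}
1/ For every $G\ge1$ and every interval $I\subset[0,1)$,
$$\int_I\Var\Gamma_t\,d\tau\le8G\eta+\int_I\E[\G\Gamma_t^2;\Gamma_t>G]\,d\tau.$$
2/ For $0<t<1$, we have $\E[e^{\sqrt{t\Gamma_t}};\,t\Gamma_t\ge8]\le8\,(\beta(t)+1-t)$.
\end{lemma}

\noindent{\it Proof.}
The denominator in property \ref{EMprop} is at most $2(\Gamma_t^{1/2}+\tilde\Gamma_t^{1/2})^2$. By independence, $\int_0^1\Var\sqrt{\Gamma_t}\,d\tau\le2\eta$. Put $m=\E\sqrt{\Gamma_t}\le1$. The quantity $(\Gamma_t-m^2)^2$ is at most $4G(\sqrt{\Gamma_t}-m)^2$ when $\Gamma_t\le G$, and at most $\Gamma_t^2$ otherwise. This proves 1/.

Let $q$ be the density of $O=\sqrt{t/(1-t)}\,X+Z$, with $Z$ independent of $X$. We may identify $O$ with $\xi_t/\sqrt{t(1-t)}$, so that $\Var(Z\mid O)=t\Gamma_t$. Since $q'(y)/q(y)=-\E[Z\mid O=y]$,
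$$\int q'^2/q=1-t\,\E\Gamma_t\le\beta(t)+1-t.$$
Moreover $q(y\pm1)=e^{-1/2}q(y)\,\E[e^{\mp Z}\mid O=y]$. The function $\cosh\sqrt x$ is convex and increasing. Viewing $\Gamma_t$ as a function of $y$, we get
$$\max_\pm q(y\pm1)\ge e^{-1/2}q(y)\cosh\sqrt{t\Gamma_t}\ge\tfrac14e^{\sqrt{t\Gamma_t}}q(y).$$
Where $t\Gamma_t\ge8$, the last expression is at least $4q(y)$, and so
$$e^{\sqrt{t\Gamma_t}}q(y)\le16\sum_\pm\big(\sqrt{q(y\pm1)}-\sqrt{q(y)}\big)^2.$$
Each square has integral at most $\int((\sqrt q)')^2=\frac14\int q'^2/q$. This proves 2/.\fin

\sect{C. Proofs}

\proofof{theorem \ref{nec}}
We perturb a Gaussian density of variance less than one, in the spirit of \cite{McKean}, and then restore the variance with a small distant mass. Distant masses are the classical obstruction to entropy production estimates \cite{BC,CFP}.

Write $Q=Q_\varphi$, and let $q^*$ be the density of $(X+X')/\sqrt2$ when $X,X'$ are independent with density $q$. By (\ref{approx}), $Q(p^*)\le Q(p)$ for every standardised density $p$. Subtracting a supporting line at $1$, we assume $\varphi\ge0$. Then $\varphi$ is nonincreasing on $(0,1]$, and $\Lambda(s)=e^{-s}\varphi(e^s)$ is nondecreasing on $[0,\infty)$. Put
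$$\lambda(M)=M^{-2}\Lambda(M^2/2).$$
With $M=\sqrt{2\ln x}$, it suffices to prove $c\ln M\le\lambda(M)\le\exp(C\ln^2M)$ for large $M$.

\step{Step 1: behaviour of $\varphi$ at zero.}
Let $p=(1-\e)p_0+\e\gamma$, where $p_0$ is uniform on $[-\sqrt3,\sqrt3]$. This density is standardised and $\e\le p/\gamma\le C$, so $Q(p)\le\varphi(\e)+C'$.

The density $p^*$ is the sum of a compactly supported term, of $\e^2\gamma$, and of a cross term which is at most $2\e\exp(-(x-\sqrt{3/2})^2)$ for $x\ge2$. For small $\e$, it follows that $p^*/\gamma\le3\e^2\le\e^{3/2}$ on $\{x\ge2\sqrt{\ln(1/\e)}\}$. This set has Gaussian measure at least $\e^3$. Hence $\e^3\varphi(\e^{3/2})\le\varphi(\e)+C'$.

Thus $\psi(\e)=\e^8(1+\varphi(\e))$ satisfies $\psi(\e^{3/2})\le\psi(\e)$ for all small $\e$, so it is bounded near $0$. We conclude that $\varphi(x)=O(x^{-8})$ as $x\to0$. By convexity, the right derivative $\varphi'(x)$ is $O(x^{-9})$.

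\step{Step 2: a counterexample of variance less than one.}
For $0<\sigma<1$, let $\gamma_\sigma$ be the $\cN(0,\sigma^2)$ density, and put
$$\rho_\sigma=\gamma_\sigma/\gamma,\qquad \phi_\sigma(z)=\varphi'(\rho_\sigma(\sigma z))=\varphi'\big(\sigma^{-1}e^{-(1-\sigma^2)z^2/2}\big).$$
Call $\sigma$ \emph{good} if $\varphi(\rho_\sigma/4)+\varphi(2\rho_\sigma)\in L^1(\gamma)$ and $\phi_\sigma\in L^2(\gamma)$. By step 1, every $\sigma$ close enough to $1$ is good.

The function $\phi_\sigma$ lies in the span of $1$ and $z^2$ exactly when $\varphi$ agrees on $(0,1/\sigma)$ with an entropic generator. If this happens for one $\sigma$, then every $\sigma$ is good. It cannot happen for all $\sigma$, because $\varphi$ is not entropic. We may therefore fix a good $\sigma$ for which $\phi_\sigma$ is outside this span.

Let $Ph(z)=\E h((z+Z)/\sqrt2)$. This operator is self-adjoint on $L^2(\gamma)$, and it multiplies the Hermite polynomial of degree $k$ by $2^{-k/2}$. So the even function $2P\phi_\sigma-\phi_\sigma$ is not constant. Choose a bounded even function $h$ with
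$$\int h\gamma=0,\qquad\int\phi_\sigma\,(2Ph-h)\,\gamma>0.$$
For $q(x)=\gamma_\sigma(x)(1+\e h(x/\sigma))$ we have, uniformly in $x$,
$$q^*(x)=\gamma_\sigma(x)\big(1+2\e\,Ph(x/\sigma)+O(\e^2)\big).$$
By convexity, $|\varphi(\rho_\sigma(1+y))-\varphi(\rho_\sigma)|\le4|y|\,(\varphi(\rho_\sigma/4)+\varphi(2\rho_\sigma))$ for $|y|\le1/2$. Also, $\varphi$ is differentiable at $\rho_\sigma(x)$ for almost every $x$. Dominated convergence gives
$$Q(q^*)-Q(q)=\e\int\phi_\sigma\,(2Ph-h)\,\gamma+o(\e).$$
Fixing a small $\e>0$, we obtain an even density $q$ of variance $v<1$, with $\gamma_\sigma/2\le q\le2\gamma_\sigma$ and $Q(q)<Q(q^*)<\infty$.

\step{Step 3: the lower bound.}
Let $\pi_M$ be the uniform density on $I_M=\{M\le|x|\le M+1\}$. Let $p_M=(1-w)q+w\pi_M$, with $w$ chosen so that $p_M$ is standardised. Then $w=(1-v)M^{-2}(1+O(1/M))$.

For large $M$, we have $1\le p_M/\gamma\le e^{(M+1)^2/2}$ on $I_M$, and $I_M$ has mass $w+O(e^{-M^2/2})$. Outside $I_M$, dominated convergence applies. Therefore
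\begin{equation}\label{up}
Q(p_M)\le Q(q)+o(1)+(1-v)(1+C/M)\,\lambda(M+1).
\end{equation}
If a set $E$ has $p_M^*$-mass at least $m$, where $m\ge\gamma(E):=\int_E\gamma>0$, then Jensen's inequality gives
\begin{equation}\label{jensen}
\int_E\varphi(p_M^*/\gamma)\,\gamma\ge m\,\Lambda\big(\ln(m/\gamma(E))\big).
\end{equation}
Take $E=\{|x|\ge M'\}$ with $M'=M/\sqrt2-\sqrt M$, so that $\gamma(E)\le e^{-M'^2/2}$. Considering the event that exactly one summand is drawn from $\pi_M$, we may take $m=2w(1-w)(1-2e^{-M})$. For large $M$ we then have $\ln(m/\gamma(E))\ge(M'-1)^2/2$. On the complement of $E$ we use Fatou's lemma, since $p_M^*\to q^*$ pointwise. This gives
\begin{equation}\label{down}
Q(p_M^*)\ge Q(q^*)-o(1)+(1-v)(1-C/\sqrt M)\,\lambda(M'-1).
\end{equation}
Combine (\ref{up}), (\ref{down}) and $Q(p_M^*)\le Q(p_M)$, and replace $M+1$ by $M$. There are $\e_0>0$ and $M_0$ such that
$$\lambda(M)\ge(1-C/\sqrt M)\,\lambda(\vartheta(M))+\e_0\qquad(M\ge M_0),$$
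where $M/2\le\vartheta(M)\le3M/4$. Iterate until the argument falls below $M_0$. This takes at least $\log_2(M/M_0)$ steps. The arguments decrease geometrically, so the product of the factors $1-C/\sqrt{\,\cdot\,}$ is at least $1/2$ when $M_0$ is large. Hence $\lambda(M)\ge\frac12\e_0\log_2(M/M_0)$.

\step{Step 4: the upper bound.}
Apply (\ref{jensen}) to $E=\{|x|\ge\sqrt2M\}$, with $m=w^2/2$ and $\gamma(E)\le e^{-M^2}$. For large $M$,
$$Q(p_M^*)\ge cM^{-4}\Lambda(M^2-5\ln M)\ge cM^{-2}\lambda\big(\tfrac43(M+1)\big).$$
Together with (\ref{up}), this yields $1+\lambda(4M/3)\le CM^2(1+\lambda(M))$ for large $M$. Since $\lambda$ is locally bounded, $O(\ln M)$ iterations give $\ln(1+\lambda(M))=O(\ln^2M)$.\fin

\proofof{theorem \ref{jump}}
Write $D=D(X)$. Since $u_X$ is nonincreasing, we may assume $r\ge1/\kappa$.

\step{Case 1: $D\le1/4$.}
By (\ref{ode}), $\beta\le1/2$, and so $\int_0^1\beta^2d\tau\le D$. Since $\E(\Gamma_t-1)^2=\Var\Gamma_t+\beta^2$, property \ref{foll} and lemma \ref{gamma}.1 give, with $G=16(r+1)$,
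\begin{equation}\label{local}
D\le\int_0^1\Var\Gamma_t\,d\tau\le8G\eta+\int_0^1\E[\Gamma_t^2;\Gamma_t>G]\,d\tau.
\end{equation}
Let $\theta$ be the first time at which $\Gamma_t\ge G$, with $\theta=1$ if there is none. Put
$$k=\E[\ell_X\mid\cF_\theta]-\ln F_\theta=\frac12\,\E\Big[\int_\theta^1v_t^2\,dt\ \Big|\ \cF_\theta\Big].$$
It\^o's isometry and Fubini's theorem yield
\begin{equation}\label{stop}
\int_0^1\E[\Gamma_t^2;\Gamma_t>G]\,d\tau\le2\,\E\int_\theta^1(\Gamma_t-1)^2d\tau\le2\,\E\int_\theta^1v_t^2\,dt=4\,\E k.
\end{equation}
If $\theta=1$, then $k=0$. If $\theta<1$, then $k$ is the relative entropy of the conditional law of $X$ with respect to $\cN(\xi_\theta,1-\theta)$. Property \ref{classic}.4 then gives $k\ge G/4=4(r+1)$. In both cases,
$$k\le2\big(\E[\ell_X^+\mid\cF_\theta]-r-1\big)^++2\big(\ln(1/F_\theta)-r-1\big)^+.$$
As $\E\ell_X^+\le1$, Jensen's inequality bounds the mean of the first positive part by $u_X(r)\le\kappa D$. For the second, we use
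$$x\,(\ln(1/x)-r-1)^+\le e^{-r-2}\,{\bf 1}_{\{x\le1/e\}}\le e^{-r}(x\ln x-x+1).$$
Take $x=F_\theta$ and integrate against Wiener measure, under which $F_\theta$ is a conditional expectation of $\rho(\xi_1)$. By Jensen's inequality, the second positive part has mean at most $e^{-r}D$.

Hence $4\,\E k\le8(\kappa+e^{-r})D\le D/2$. Now (\ref{local}) and (\ref{stop}) give $\eta\ge D/(16G)$.

\step{Case 2: $D>1/4$.}
Define $t_0$ by $16r\ln\frac1{1-t_0}=\kappa$. Choose $G\ge8/t_0$ such that $8x^2\le\kappa e^{\sqrt{t_0x}}$ for all $x\ge G$. Both constants depend only on $r$. It suffices to derive a contradiction from $\eta\le\kappa/(8G)$.

Under this assumption, lemma \ref{transport}.3 gives $\E[X^2;X^2>8r]\le40\kappa$. Split $X$ into $X{\bf 1}_{\{X^2>8r\}}$ and $X{\bf 1}_{\{X^2\le8r\}}$, and centre both parts. To the bounded part, apply Pinsker's inequality conditionally on $\xi_{t_0}$. The mutual information of $X$ and $\xi_{t_0}$ is at most its Gaussian value $\frac12\ln\frac1{1-t_0}$. We obtain
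$$\beta(t_0)\le1-\E\Var(X\mid\xi_{t_0})=\E\big(\E[X\mid\xi_{t_0}]^2\big)\le80\kappa+16r\ln\frac1{1-t_0}=81\kappa.$$
For $t\ge t_0$, lemma \ref{gamma}.2 gives $\E[\Gamma_t^2;\Gamma_t>G]\le\kappa(\beta(t)+1-t)$. Suppose that $\beta\le1/2$ on $[t_0,t_1]$. Integrating (\ref{ode}) and using lemma \ref{gamma}.1, we get
$$\beta(t_1)+\frac12\int_{t_0}^{t_1}\beta\,d\tau\le81\kappa+8G\eta+\kappa\int_{t_0}^{t_1}\beta\,d\tau+\kappa,$$
and therefore
$$\beta(t_1)+\frac14\int_{t_0}^{t_1}\beta\,d\tau\le83\kappa<\frac12.$$
By continuity, $\beta$ never reaches $1/2$ on $[t_0,1)$, so this bound holds for every $t_1<1$. Then
$$2D=\int_0^1\beta\,d\tau\le\ln\frac1{1-t_0}+332\kappa<\frac12,$$
which contradicts $D>1/4$.\fin

\proofof{theorem \ref{suff}}
Put $R(X)=\E\Psi(H+\ell_X)$, so that $Q_{\varphi_\delta}=D+\delta R$. Consider first two variables as in Appendix B, with $R(X),R(Y)<\infty$. We show that, for a large absolute constant $H\ge200$, there is an absolute constant $C_0$ such that
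\begin{equation}\label{goal}
R(S)-a^2R(X)-b^2R(Y)\le C_0\,a^2b^2\eta.
\end{equation}
By symmetry we assume $a^2\ge1/2$. Put
$$A=H+\ell_X^+,\qquad B=H+\ell_Y^+,\qquad L=a^2A+b^2B,\qquad m=\max\big(H,\ \min(A,B)-|N|\big),$$
$$\cG=\E(\sqrt A-\sqrt B)^2,\qquad\cL=\E(N^2/m).$$

\step{Step 1: a gain and a loss.}
By lemma \ref{transport}.1, $R(S)\le\E\Psi(L+abN)$. The function $\Psi'$ is Lipschitz, and $\Psi''\le1/m$ almost everywhere between $L$ and $L+abN$. Hence
$$\Psi(L+abN)\le\Psi(L)+abN\ln\frac AH+abN\ln\frac LA+\frac{a^2b^2N^2}{2m}.$$
The second term on the right has mean zero, by lemma \ref{transport}.2. For the third, note that $m\le\min(A,L)$ and $\min(A,L)\ln^2(L/A)\le4(\sqrt A-\sqrt L)^2$. Thus
$$abN\ln\frac LA\le\frac{4a^2b^2N^2}m+\frac m{16}\ln^2\frac LA\le\frac{4a^2b^2N^2}m+\frac{a^2}2(\sqrt A-\sqrt L)^2.$$
From $x\ln x-x+1\ge(\sqrt x-1)^2$ we get
\begin{align*}
a^2\Psi(A)+b^2\Psi(B)-\Psi(L)&=a^2\Big(A\ln\frac AL-A+L\Big)+b^2\Big(B\ln\frac BL-B+L\Big)\\
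&\ge a^2(\sqrt A-\sqrt L)^2+b^2(\sqrt B-\sqrt L)^2.
\end{align*}
The last expression is at least $a^2b^2(\sqrt A-\sqrt B)^2$. Half of it absorbs the term $\frac{a^2}2(\sqrt A-\sqrt L)^2$, and we obtain
\begin{equation}\label{gainloss}
R(S)-a^2R(X)-b^2R(Y)\le\tfrac12a^2b^2\,(10\cL-\cG).
\end{equation}

Let $\omega=\min\big(1,\max(D(X),D(Y))\big)$. By lemma \ref{transport}.2,
\begin{equation}\label{crude}
\cL\le4\omega/H.
\end{equation}
So (\ref{goal}) holds if $\eta>1$ or if $\cG\ge10\cL$. From now on we assume $\eta\le1$ and $\cG<10\cL$, which implies $\cG\le1$. It remains to bound $\cL$ by a constant multiple of $\eta$.

\step{Step 2: the gain controls the tails.}
Put $\mu=\min(\E A,\E B)\ge H$. Since $|\sqrt{\E A}-\sqrt{\E B}|\le\sqrt\cG\le1$, both means lie in $[\mu,2\mu]$. By independence of $A$ and $B$,
$$\E(\sqrt A-\sqrt{\E A})^2\le2\Var\sqrt A\le2\cG.$$
We have $U_X=A-\E A$, and on $\{U_X>r\}$,
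$$U_X=(\sqrt A-\sqrt{\E A})^2\,\frac{(\sqrt A+\sqrt{\E A})^2}{U_X}\le(\sqrt A-\sqrt{\E A})^2\Big(2+\frac{4\,\E A}r\Big).$$
On $\{A<\mu/2\}$ we have $(\sqrt A-\sqrt{\E A})^2\ge\mu/12$. Consequently
\begin{equation}\label{tails}
u_X(r)\le(4+16\mu/r)\,\cG,\qquad\mu\,\PP(A<\mu/2)\le24\,\cG.
\end{equation}
The same bounds hold for $Y$ and $B$.

\step{Step 3: a better bound on the loss.}
We claim that
\begin{equation}\label{refined}
\cL\le C_1\frac\omega\mu+C_1\frac{\cG+\eta}H,
\end{equation}
where $C_1$ is absolute and does not depend on $H\ge200$. If $\omega<1$, then $\mu\le H+2$, and (\ref{refined}) follows from (\ref{crude}).

Suppose $\omega=1$. Let $E_X=\{A<\mu/2\}\cup\{V_X>\mu/4\}$, and define $E_Y$ similarly. Outside $E_X\cup E_Y$ we have $|N|\le\mu/4$, and hence $m\ge\mu/4$. Using $N^2\le V_XV_Y$, independence and $\E V_X=\E V_Y=2$, we get
$$\cL\le\frac8\mu+\frac2H\big(\E[V_X;E_X]+\E[V_Y;E_Y]\big).$$
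Apply lemma \ref{transport}.3 and (\ref{tails}) with $r=\mu/32\ge6$. This gives
$$\E[V_X;E_X]\le\frac\mu4\,\PP(A<\mu/2)+\E[V_X;V_X>\mu/4]\le6\cG+8\Big(\frac{96}\mu+516\,\cG+\eta\Big),$$
and likewise for $Y$. The claim follows.

\step{Step 4: choice of $H$.}
Fix $H=\max(200,\,800C_1/\kappa)$. Since $\cG<10\cL$, (\ref{refined}) gives $\cL\le2C_1\omega/\mu+\eta/10$. So either $\cL\le\eta$, and we are done, or $\cL\le4C_1\omega/\mu$.

In the second case $\mu\cG\le40C_1\omega$. By (\ref{tails}) with $r=H\le\mu$,
$$\max(u_X(H),u_Y(H))\le20\mu\cG/H\le\kappa\omega.$$
Apply theorem \ref{jump} to whichever of $X,Y$ has the larger relative entropy. We get $\eta\ge c(H)\omega$, and (\ref{crude}) gives $\cL\le4\eta/(Hc(H))$. With (\ref{gainloss}), this proves (\ref{goal}).

\step{Step 5: conclusion.}
By (\ref{eta}) and (\ref{goal}), inequality (\ref{newSS}) holds for $\delta\le1/C_0$ and for two variables with positive continuous densities. It is trivial when its right-hand side is infinite. By (\ref{approx}), it extends to all densities. Negative coefficients are absorbed by replacing $X_i$ with $-X_i$, zero coefficients are omitted, and induction gives the case of $d$ variables.

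Take $\delta_0=1/(2C_0)$. For $\delta\le\delta_0$ we have $Q_{\varphi_\delta}=\frac12(D+Q_{\varphi_{2\delta}})$, and both $D$ and $Q_{\varphi_{2\delta}}$ satisfy the inequality. Suppose that $0<\max_iQ_{\varphi_\delta}(X_i)<\infty$. A maximising vector $a$ gives equality in (\ref{newSS}), and therefore in (\ref{SS}). If two of its coordinates were nonzero, property \ref{classic}.1 would make $\sum_ia_iX_i$ Gaussian. The maximum would then be $0$, which is a contradiction.\fin

\proofof{theorem \ref{third}}
The bound $K(g_a,f_a)\le K(g,f)=d\,K(\gamma,p)$ follows from property \ref{smooth}.

For the example we use the threshold $\sqrt{2\ln(1/\e)}$ familiar from the detection of sparse mixtures \cite{DJ}. Fix $0<t'<t<d^{-1/2}$. For small $\e$, put $M=t^{-1}\sqrt{2\ln(1/\e)}$ and $\sigma^2=1-\e M^2$, and let
$$p(x)=(1-\e)\gamma_\sigma(x)+\tfrac\e2\gamma_\sigma(x-M)+\tfrac\e2\gamma_\sigma(x+M).$$
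This density is standardised, and $K(\gamma,f_a)$ is continuous in $a$ by dominated convergence. The estimates below are uniform in $a$ as $\e\to0$.

Let $\varrho=f_a/\gamma_\sigma$. We have $\varrho\ge(1-\e)^d\ge1/2$ and $\int|\varrho-1|\gamma_\sigma\le2d\e$. It follows that $\int(\ln\varrho)^2\gamma_\sigma=O(\e)$. Also
$$K(\gamma,\gamma_\sigma)\le\int(\gamma/\gamma_\sigma-1)^2\gamma_\sigma=O(\e^2M^4).$$
By the Cauchy--Schwarz inequality,
$$K(\gamma,f_a)=K(\gamma,\gamma_\sigma)-\int\gamma\ln\varrho=-\int\gamma_\sigma\ln\varrho+o(\e).$$
Put $L_i(x)=\big(\gamma_\sigma(x-a_iM)+\gamma_\sigma(x+a_iM)\big)/(2\gamma_\sigma(x))$. Then $(1-\e)^{-d}\varrho-1-\e\sum_iL_i$ is nonnegative, and its integral against $\gamma_\sigma$ is $O(\e^2)$. Hence
\begin{equation}\label{count}
K(\gamma,f_a)=d\e-\int\gamma_\sigma\ln\Big(1+\e\sum_iL_i\Big)+o(\e).
\end{equation}
For $\alpha>0$, a Gaussian integral gives
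\begin{equation}\label{moment}
\int(\e L_i)^\alpha\gamma_\sigma\le2\,\e^{\,1+(\alpha-1)(1-\alpha a_i^2/(t\sigma)^2)}.
\end{equation}

If $a$ is a diagonal, take $\alpha<1$ close to $1$. Then (\ref{moment}) is $o(\e)$. Since $\ln(1+\sum_ix_i)\le\sum_ix_i^\alpha/\alpha$, (\ref{count}) gives $K(\gamma,f_a)=(d+o(1))\e$. The same calculation with a single component gives $K(\gamma,p)=(1+o(1))\e$.

If $|a_i|\le t'$ for some $i$, take $\alpha\in(1,2)$ close to $1$. Then (\ref{moment}) is again $o(\e)$. Since $\ln(1+x)\ge x-x^\alpha$, the integral in (\ref{count}) is at least $\e-o(\e)$. Thus $K(\gamma,f_a)\le(d-1+o(1))\e$.

For small $\e$, every maximiser therefore satisfies $\min_i|a_i|>t'$. Letting $t'\uparrow d^{-1/2}$, with $\e$ tending to $0$ fast enough, gives the required sequence.\fin

\proofof{theorem \ref{fourth}}
As $k\to\infty$, we have $s_k\to\sqrt3$ and $c_k\to1/(2\sqrt3)$. Let $X_1,\dots,X_d$ be independent with density $p$, and let $T=\sum_ia_iX_i$. Since $\E(X_i/s_k)^{2k}=1/(2k)$, the $L^{2k}$ norm of $T$ satisfies $\|T\|_{2k}\le\sqrt d\,s_k$. By (\ref{SS}), the differential entropy of $T$ lies between those of $X_1$ and $Z$. It is thus bounded uniformly in $a$ and $k$.

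The density $g\frac{f_a}{g_a}$ is that of $Ta$ plus an independent standard Gaussian vector of the hyperplane $a^\perp$. This law depends continuously on $a$, so $J$ is lower semi-continuous and attains its minimum. Its $i$th coordinate has the law of $a_iT+\sqrt{1-a_i^2}\,Z$, with $Z$ independent of $T$. Hence, uniformly in $a$,
$$J(a)=s_k^{-2k}\sum_{i=1}^d\Big\|a_iT+\sqrt{1-a_i^2}\,Z\Big\|_{2k}^{2k}+O(1).$$
We have $\|Z\|_{2k}\to\infty$ and $\max_i(1-a_i^2)\ge1/2$. The triangle inequality then gives
$$\frac{s_k\,J(a)^{1/(2k)}}{\|Z\|_{2k}}\to\sqrt{1-\min_ia_i^2},$$
uniformly on the unit sphere. The limit equals $1$ on the axes. It attains its minimum $\sqrt{1-1/d}$ exactly at the diagonals. Both assertions follow.\fin

\end{document}
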